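# Identification and Estimation of the State Price Density beyond the Last Strike

Claude

*Autonomous unpublished manuscript*

**Abstract**

Options are quoted on a bounded range of strikes, and their prices alone do not determine the state price density outside it. This paper determines when stochastic volatility restores identification if the price jumps are left unspecified. Let $V$ be the realized variance of the part of the return that is locally uncorrelated with the smile. Fix a volatility model with correlation in $(-1,1)$, and let the jumps depend on anything except the shocks driving that part. Then an interval of strikes identifies the whole density if and only if $\int_0^1\sqrt{-\log Q(V\le r^2)}\,dr=\infty$. The condition holds for the Heston model, with or without upward volatility jumps, and for the rough Heston model. It fails for the rough Bergomi model with Hurst index below $1/2$. There, for almost every nonpositive correlation, two compound Poisson specifications produce the same quoted prices and different tails. When $-2r^2\log Q(V\le r^2)\to w^2>0$, we find the exact exponent of the minimax rate from $n$ quotes with Gaussian errors, at every distance from the last strike. A lognormal mixture estimator attains it without knowing $w$.

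**Keywords:** state price density, tail risk, identification, extrapolation, rough volatility.
**JEL codes:** C14, C58, G13.

## 1 Introduction

The state price density (SPD) gives the market value of a payment in each future state, and its left tail gives the price of a crash. It can be recovered by differentiating option prices twice with respect to the strike (Breeden and Litzenberger, 1978), but this recovery stops at the last quoted strike. Lu and Qu (2021, Lemma 1) show that, beyond this point, the prices determine the mass and the mean of each tail and nothing else. Their sieve estimator returns a density on the whole line, and they prove its consistency by letting the strike range expand. Other studies attach a parametric tail (Figlewski, 2010) or report bounds (Bassett, 1997; Zhuang, 2026).

One detail in the analysis of Lu and Qu suggests that more can be said. They assume that the Hermite coefficients of the SPD decay like $\exp(-cj^{\gamma})$. If $\gamma\ge1/2$, the density is analytic (Hille, 1940), so any interval of strikes determines it. If $\gamma<1/2$, this can fail. Their numerical values of $\gamma$ for stochastic volatility models range from 0.46 to 0.63. The standard models thus appear to lie on the border between the two cases. We ask which property of a market decides whether its tails are identified, and how accurately they can be estimated when they are.

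The answer depends on the *unspanned variance* $V$. This is the realized variance, up to expiration, of the part of the return that is locally uncorrelated with all movements of the smile. In a stochastic volatility model with correlation $\rho$, it equals $(1-\rho^2)\int_0^T\sigma_t^2dt$. Under the pricing measure $Q$, define the *small-ball function* $\ell(r)=-\log Q(V\le r^2)$. We obtain three results.

First, we give a necessary and sufficient condition for identification. Fix a volatility model with $|\rho|<1$. Leave the jumps unspecified, except that they do not depend on the unspanned shocks. Then an interval of strikes identifies the whole SPD if and only if

$$\int_0^1\sqrt{\ell(r)}\,dr=\infty. \tag{1}$$

Sufficiency requires no parametric form and no Markov property. When (1) fails, quotes at all strikes outside an arbitrarily short interval do not determine the density inside it.

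Second, we show that (1) separates models in common use. It holds for diffusive volatility with locally bounded coefficients and no downward jumps, and for the rough Heston model. In the Heston model the integral diverges only logarithmically, so this model is indeed on the border. In the rough Bergomi family, (1) holds if and only if the Hurst index is at least $1/2$. Hence the two leading models of rough volatility give opposite answers about crash risk.

Third, we determine the accuracy of tail estimation when $2r^2\ell(r)\to w^2>0$. With $n$ quotes and Gaussian errors, the minimax error at log-distance $d$ beyond the last strike is $n^{-\alpha/2+o(1)}$. The exponent $\alpha$ is an explicit elliptic integral. For a wide strike range,

$$\alpha\approx\frac2\pi\arcsin\left(e^{-\pi d/(2w)}\right).$$

Thus $w$ is the distance over which the quotes remain informative. For the model with price and volatility jumps fitted by Lu and Qu, it is between 5% and 11% at the one-month horizon.

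It is useful to separate the related work into two groups. The first concerns mixtures. Romano and Touzi (1997) and Willard (1997) write option prices as mixtures of Black–Scholes prices by conditioning on the volatility path. Our Lemma 1 derives such a formula from a restriction on the covariation of traded prices. That restriction is related to the homogeneity used for hedging by Bates (2005). Bondarenko (2003) and Yuan (2009) estimate the SPD by mixtures, and Yuan obtains a nearly parametric rate in the region where strikes are sampled.

The second group concerns continuation of smooth functions. We use the uniqueness theorem of Levinson (1936) and a construction going back to Ingham (1934). Gaillac and Gautier (2021) use quasi-analytic classes to identify random coefficient models. Power laws governed by harmonic measure are classical in analytic continuation; see Trefethen (2020), and Brown and Grabovsky (2024) for an arcsine exponent for completely monotone functions. Related statistical rates appear in the preprint *Extrapolation beyond overlap* (2026). These studies take a function class as given. Here the class must be derived from the dynamics of prices, and the hard alternatives must be realized by arbitrage-free markets with prescribed volatility. We are not aware of an earlier version of criterion (1) or of the rough volatility dichotomy.

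Section 2 introduces the model and the estimator. Section 3 states the main theorems, Section 4 applies them to specific models, and Section 5 concludes. The proofs are in the appendix.

## 2 The model and the estimator

Let $S_t=e^{X_t}>0$ be the forward price for delivery at $T$, normalized so that $S_0=1$. It is a martingale under $Q$, on a filtration $(\mathcal F_t)$ that satisfies the usual conditions and has trivial $\mathcal F_0$. The forward put price at log strike $x$ is $p(x)=E(e^x-e^{X_T})^+$. The call price is $p(x)+1-e^x$, so call quotes can be converted into put quotes. We write $F$ for the distribution function of $X_T$, and $f$ for its density when one exists.

### 2.1 Unspanned variance

The smile at time $t$, expressed in moneyness, is equivalent to the function

$$\psi_t(u)=E\left[e^{iu(X_T-X_t)}\mid\mathcal F_t\right].$$

For each $u$ this is a semimartingale. Brackets denote quadratic covariation.

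**Assumption 1** *$N$ is a continuous local martingale with $N_0=0$, $[X,N]=[N]$, and $[\psi(u),N]=0$ for every $u\in\mathbb R$.*

We call $V=[N]_T$ the unspanned variance and put $\ell(r)=-\log Q(V\le r^2)\in[0,\infty]$. The assumption says that $N$ is a component of the return that moves the forward without moving the smile. It restricts only covariations, which are the same under the physical measure. It always holds with $N=0$, so its content lies in the size of $V$. Local volatility models typically admit no nonzero $N$.

**Lemma 1** *Under Assumption 1, $X_T$ has the same distribution as $X_T-N_T+\sqrt V\,\zeta$, where $\zeta$ is an independent standard normal variable.*

The lemma does not assume that $N$ is conditionally Gaussian or independent of anything.

For the converse results we use the standard formulation. A *stochastic volatility model* is

$$X^c_t=\int_0^t\sigma_s\left(\rho\,dB_s+\bar\rho\,dW_s\right)-\frac12\int_0^t\sigma_s^2ds,\qquad \bar\rho=\sqrt{1-\rho^2}>0. \tag{2}$$

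Here $B$ is a Brownian motion on a filtration $(\mathcal G_t)$, and $\sigma$ is $\mathcal G$-progressive with $\int_0^T\sigma_s^2ds<\infty$. The Brownian motion $W$ is independent of $\mathcal G_T$, the filtration $\mathcal F$ is generated by $\mathcal G$ and $W$, and $e^{X^c}$ is a martingale.

A *jump extension* of (2) is $X=X^c+J$, where $J_0=0$, $J$ is a $\mathcal G$-semimartingale with no continuous martingale part, and $e^X$ is a martingale. The filtration $\mathcal G$ may be enlarged to carry $J$, provided that the requirements above are preserved.

Every jump extension satisfies Assumption 1 with $N=\bar\rho\int\sigma\,dW$. Indeed, $X-N$ and

$$\psi_t(u)=e^{-iu(X_t-N_t)+u^2[N]_t/2}\,E\left[e^{iu(X_T-N_T)-u^2V/2}\mid\mathcal G_t\right]$$

are $\mathcal G$-semimartingales, so they have zero covariation with $W$. All extensions of a given model share $V=\bar\rho^2\int_0^T\sigma_s^2ds$, and hence share $\ell$.

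### 2.2 The estimation procedure

We observe $q_i=p(x_i)+\varepsilon_i$ at log strikes $x_1<\dots<x_n$ in a fixed interval $I$ of length $2L>0$. Let $\sigma_\varepsilon$ be an upper bound on the noise level, and define

$$\|e\|_n=\max_{1\le i\le j\le n}\frac{|e_i+\dots+e_j|}{\sqrt{j-i+1}}.$$

Let $\phi_v$ be the $N(0,v)$ density. For a probability measure $\Pi$ on $\mathbb R\times(0,\infty)$, put $f_\Pi(x)=\int\phi_v(x-y)\,\Pi(dy,dv)$. Let $F_\Pi$ and $p_\Pi$ be the corresponding distribution function and put prices.

**STEP 1.** For each $a=j/\log n$ with integer $1\le j\le(\log n)^2$, determine whether some $\Pi$ satisfies

$$\int e^{y+v/2}d\Pi=1,\qquad\int e^{a^2/(2v)}d\Pi\le\log n,\qquad\big\|(q_i-p_\Pi(x_i))_i\big\|_n<\sigma_\varepsilon\sqrt{6\log n}. \tag{3}$$

**STEP 2.** Take the largest feasible $a$ and any $\Pi$ satisfying (3) for it. Report $(\hat f,\hat F,\hat p)=(f_\Pi,F_\Pi,p_\Pi)$. If no $a$ is feasible, report the Black–Scholes distribution with unit variance.

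### 2.3 Discussion

(D1) The constraints are linear in $\Pi$, and the estimate is always a proper density with the correct forward price. The norm is that of Davies and Kovac (2001). We do not study the numerical discretization of $\Pi$.

(D2) Our bounds hold for every choice in Step 2. For a measurable choice, consider the measures satisfying the first two constraints, and enumerate a countable subfamily whose price vectors are dense among theirs. Then take the first member that satisfies the third constraint.

(D3) Suppose that constants $a$ and $M_0$ with $Ee^{a^2/(2V)}\le M_0$ are known. Replace $\log n$ by $M_0$ in the second constraint. Under Assumption 2 below, the range of $f_\Pi(x)$ over the feasible set covers $f(x)$ with probability at least $1-2/n$. The proof of Theorem 2 bounds its length by $n^{-\alpha_a(d)/2+o(1)}$, in the notation of (4).

## 3 Identification and properties of the estimator

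### 3.1 Identification based on a bounded range of strikes

**Theorem 1**

*(a) Consider two models satisfying Assumption 1, with small-ball functions $\ell_0$ and $\ell_1$. Suppose that $\min(\ell_0,\ell_1)$ satisfies (1). If their option prices agree on an interval of strikes of positive length, then their distributions of $X_T$ are equal.*

*(b) Suppose that the model (2) violates (1). For every nonempty open interval $O$, it has two jump extensions with different distributions of $X_T$ whose option prices agree at all log strikes outside $O$.*

*(c) Fix $(\sigma,B)$ and suppose that $\ell(r)=O(r^{-\gamma})$ as $r\to0$ for some $\gamma\in(0,2)$. Then the following holds for $\rho=0$ and for Lebesgue-almost every other $\rho\in(-1,1)$ for which $e^{X^c}$ is a martingale. In both extensions in (b), $J$ can be taken to be a compound Poisson process with constant drift, independent of $(\sigma,B,W)$.*

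Parts (a) and (b) show that the jump extensions of a given model are identified from a bounded interval of strikes if and only if (1) holds. Part (a) also permits the two models to have different volatility processes.

The intuition is as follows. A perturbation that vanishes on the quoted strikes but not elsewhere must contain detail at arbitrarily fine scales. Unspanned variance erases detail of width $r$, except on the event $V\le r^2$. Condition (1) says that these events are too rare to supply the required detail.

The general construction in (b) uses one jump at expiration, with a distribution that depends on the volatility path. Options with earlier maturities therefore cannot separate the two extensions either. Part (c) shows that such a special jump is not the source of the failure. We do not know whether its exceptional set of correlations is empty.

### 3.2 Asymptotic properties

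**Assumption 2** *(i) The points $x_i$ divide $I$ into intervals of length at most $C_0/n$, for a fixed $C_0$. (ii) The errors are independent and satisfy $Ee^{\lambda\varepsilon_i}\le e^{\lambda^2\sigma_\varepsilon^2/2}$ for all real $\lambda$.*

Part (ii) permits heteroskedasticity. The strike range does not expand with $n$. For $0<w<\infty$ and $d\ge0$, define

$$\alpha_w(d)=\frac{\displaystyle\int_{L+d}^\infty\big[\cosh(\pi t/w)-\cosh(\pi L/w)\big]^{-1/2}dt}{\displaystyle\int_{L}^\infty\big[\cosh(\pi t/w)-\cosh(\pi L/w)\big]^{-1/2}dt}. \tag{4}$$

This is continuous in $w$ and tends to one as $w\to\infty$, so we put $\alpha_\infty(d)=1$.

**Theorem 2** *Let Assumption 2 hold, let $0<w\le\infty$, and let $x$ be a fixed point at distance $d\ge0$ from $I$.*

*(a) Let $\ell$ satisfy $\liminf_{r\to0}2r^2\ell(r)\ge w^2$. Uniformly over all models satisfying Assumption 1 whose small-ball function is at least $\ell$,*

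$$E|\hat f(x)-f(x)|\le n^{-\alpha_w(d)/2+o(1)}.$$

*Moreover, $E\int_{\mathbb R}|\hat f-f|\to0$ in each such model.*

*(b) Let the errors be $N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon>0$, and let the model (2) satisfy $2r^2\ell(r)\to w^2$. Then*

$$\inf_{\tilde f}\ \sup E|\tilde f(x)-f(x)|\ge n^{-\alpha_w(d)/2-o(1)},$$

*where the infimum is over all estimators and the supremum is over the jump extensions of (2).*

*The two displayed bounds also hold for $F(x)$ and for $p(x)$.*

The estimator uses neither $w$ nor $\ell$, while the lower bound lets the statistician know the entire volatility model. Knowledge of that model therefore does not improve the exponent.

The substitution $\tau=e^{-\pi(t-L)/(2w)}$ turns the integrand in (4) into a multiple of $[(1-\tau^2)(1-e^{-2\pi L/w}\tau^2)]^{-1/2}$. Hence $\alpha_w(d)$ equals $(2/\pi)\arcsin e^{-\pi d/(2w)}$ up to a relative error of at most $e^{-2\pi L/w}$.

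## 4 Applications to volatility models

Write $v_t=\sigma_t^2$ in (2).

**Proposition 1**

*(i) Suppose that $dv_t=b_tdt+dM_t+dA_t$ with $v_0>0$, where $M$ is a continuous local martingale with absolutely continuous $[M]$ and $A$ is nondecreasing. Suppose that $|b_t|$ and $d[M]_t/dt$ are bounded by a constant whenever $v_0/2\le v_t\le v_0$. Then $\liminf_{r\to0}r^2\ell(r)>0$.*

*(ii) The same conclusion holds if $v\ge0$ is continuous and*

$$v_t=v^0(t)+\int_0^tK(t-s)\left(-\kappa v_s\,ds+\xi\sqrt{v_s}\,dB_s\right),$$

*where $K\in L^2[0,T]$ and $v^0$ is a continuous deterministic function with $\int_0^Tv^0>0$.*

*(iii) Let $\sigma_t=\sigma^0(t)\exp\big(\eta\int_0^t(t-s)^{H-1/2}dB_s\big)$, with $\eta>0$, $H\in(0,1)$, and $\sigma^0$ deterministic, positive and continuous. Then, for small $r$,*

$$c\,r^{-4H}\le\ell(r)\le C\,r^{-4H}\log^2(1/r).$$

*(iv) Let $dv_t=\kappa(\bar v-v_t)dt+\xi\sqrt{v_t}\,dB_t+dA_t$, with positive parameters and $v_0>0$. Let $A$ be zero or an independent compound Poisson process with positive jumps. Then $2r^2\ell(r)\to w^2$, where*

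$$w=\sqrt{1-\rho^2}\;\frac{v_0+\kappa\bar vT}{\xi}.$$

Case (i) covers all three stochastic volatility models of Lu and Qu (2021), as well as lognormal diffusive volatility. Case (ii) covers the rough Heston model (El Euch and Rosenbaum, 2019). By Theorem 1(a), any two jump extensions of models in these classes that agree on an interval of strikes have the same SPD.

Case (iii) with $H<1/2$ is the rough Bergomi model (Bayer, Friz, and Gatheral, 2016), whose price is a martingale for $\rho\le0$ (Gassiat, 2019). Condition (1) fails, and Theorem 1(c) applies. For $H=1/2$ the tails are identified and can be estimated at a polynomial rate. For $H>1/2$ we have $w=\infty$, and the rate is $n^{-1/2+o(1)}$ at every fixed strike.

The two rough models differ in how cheaply volatility can collapse. In the rough Bergomi model, it can fall close to zero within time $\epsilon$ at a log-probability cost of about $\epsilon^{-2H}$. In the rough Heston model, the shocks shrink with the variance, which makes a lasting collapse much less likely.

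To gauge magnitudes, we insert the SVCJ estimates from Table 1 of Lu and Qu into (iv), with $v_0=\bar v$ and $T=21$ trading days. This gives $w=5.6\%$, $11.1\%$, and $5.1\%$ for their crisis, recovery, and expansion periods. For a wide strike range, the minimax exponents are as follows.

| Distance $d/w$ beyond the last strike | 0 | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| Exponent $\alpha_w(d)/2$ | 0.50 | 0.33 | 0.24 | 0.15 | 0.067 | 0.014 |

In the crisis and expansion calibrations, the density ten percent beyond the last strike is identified, but its minimax error hardly declines with the sample size.

## 5 Conclusion

With unspecified jumps, identification of the SPD beyond the quoted strikes is decided by the probability that unspanned variance is small. We have given the exact criterion, and the exact minimax exponent when $r^2\ell(r)$ has a positive limit. The negative results concern unknown jumps, so they do not apply when jumps are excluded or parametrically specified. The factors $n^{o(1)}$ and the finite sample behavior of the estimator remain to be studied.

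## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line. For a function or measure $g$, write $\mathcal Lg(s)=\int e^{sy}g(dy)$, so that $\mathcal Lg(iu)$ is its Fourier transform. In model (2), put $U=\int_0^T\sigma_s^2ds$, $M=\int_0^T\sigma_sdB_s$, and $Y=\rho M-U/2$.

We use Bernstein's inequality: a continuous local martingale started at zero satisfies $Q(\sup|Z|\ge k,\ [Z]_T\le b)\le2e^{-k^2/(2b)}$.

We also use the following identity. Suppose that two distributions differ by the density $G''+G'$, where $G$ and its first two derivatives have Gaussian decay. Direct integration gives the differences

$$\Delta f=G''+G',\qquad\Delta F=G'+G,\qquad\Delta p=e^xG. \tag{A.1}$$

**Proof of Lemma 1.** Let $\varphi_t=E[e^{iuX_T}\mid\mathcal F_t]=\psi_t(u)e^{iuX_t}$. Since $N$ is continuous, Itô's formula and Assumption 1 give $d[\varphi,N]=iu\varphi_-\,d[N]$.

The process $Z=\exp(-iuN-u^2[N]/2)$ satisfies $dZ=-iuZ\,dN-u^2Z\,d[N]$. Therefore $d[\varphi,Z]=u^2\varphi_-Z\,d[N]$, and

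$$d(\varphi Z)=Z\,d\varphi-iu\varphi_-Z\,dN.$$

Thus $\varphi Z$ is a bounded local martingale. Taking expectations yields

$$Ee^{iuX_T}=Ee^{iu(X_T-N_T)-u^2V/2}.\qquad∎$$

**Lemma A.1** *For a nonincreasing $\ell\ge0$, define the nondecreasing function $\theta(u)=\sup_{0<r\le1}\min\{\ell(r),u^2r^2/2\}$, $u\ge0$.*

*(i) $\int_0^\infty\theta(u)u^{-2}du=\int_0^1\sqrt{2\ell(r)}\,dr$.*

*(ii) If $Q(V\le r^2)\le e^{-\ell(r)}$ for all $r\le1$, then $Ee^{-u^2V/2}\le2e^{-\theta(|u|)}$.*

*(iii) If the integrals in (i) are finite, then $r^2\ell(r)\to0$. Moreover, for large $u$ there are $r_u\to0$ with $\ell(r_u)+u^2r_u^2\le3\theta(u)+2$.*

**Proof.** Let $r(t)$ be the length of the interval $\{r\in(0,1]:\ell(r)>t\}$. Then $\theta(u)>t$ if and only if $u\,r(t)>\sqrt{2t}$. By Fubini's theorem, both sides of (i) equal $\int_0^\infty r(t)(2t)^{-1/2}dt$.

Part (ii) follows from $Ee^{-u^2V/2}\le e^{-\ell(r)}+e^{-u^2r^2/2}$.

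For (iii), monotonicity gives $r\sqrt{\ell(r)}\le\int_0^r\sqrt\ell\to0$ and $\theta(u)/u\le\int_u^\infty\theta(t)t^{-2}dt\to0$. Take $r_u=\sqrt{2\theta(u)+2}/u$. Since $u^2r_u^2/2>\theta(u)$, the definition of $\theta$ forces $\ell(r_u)\le\theta(u)$. ∎

**Lemma A.2** *Let $\theta_1(u)\ge\sqrt u$ be nondecreasing, with $\int_1^\infty\theta_1(u)u^{-2}du<\infty$. Every nonempty open interval contains the support of a smooth probability density $g$ such that $|\mathcal Lg(\lambda+iu)|\le Ce^{-\theta_1(|u|)}$ for $|\lambda|\le2$.*

**Proof.** Put $a_k=e2^{-k}$ and $n_k=\lceil\theta_1(2^{k+1})\rceil$, so that $\sum n_ka_k<\infty$. For each $k\ge k_0$, take $n_k$ independent uniform variables on $[-a_k,a_k]$. Let $g$ be the distribution of the sum of all these variables, suitably translated. Its support is as short as desired when $k_0$ is large.

Each variable has transform $\sinh(a_ks)/(a_ks)$, and $|\sinh z/z|\le e^{|\operatorname{Re}z|}\min(1,1/|z|)$. For $2^k\le|u|<2^{k+1}$, the $k$th group therefore contributes a factor $e^{-n_k}$. This proves the bound, which implies smoothness. ∎

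**Lemma A.3** *Suppose that the model (2) satisfies $\limsup_{r\to0}r^2\ell(r)<\infty$. There are constants $r_0\in(0,1/2]$ and $c>0$, and a positive, continuous, even function $\Lambda$, with the following properties. First,*

$$\Lambda(u)\ge\frac12\exp\left(-\ell(r)-\frac{u^2r^2}{2(1-r^2)}\right)\quad\text{for all }r\le r_0. \tag{A.2}$$

*Second, let $g$ be real, continuous and integrable, with*

$$\|g\|_*:=\int(1+u^2)\frac{|\mathcal Lg(iu)|}{\Lambda(u)}\,du\le1.$$

*Then there are two jump extensions whose terminal distributions satisfy (A.1) with $G(x)=c\,e^{-x^2/2}g(x)$.*

**Proof.** Bernstein's inequality gives $Q(|M|>k,\ V\le r^2)\le2e^{-k^2\bar\rho^2/(2r^2)}$. We can choose $k$ and $r_0$ so that this is at most $e^{-\ell(r)}/2$ for $r\le r_0$. Let $A=\{V\le r_0^2,\ |M|\le k\}$. On $A$, the variable $|Y|$ is bounded by a constant $k'$. Define

$$\Lambda(u)=E\left[1_A\exp\left(-\frac{u^2V}{2(1-V)}\right)\right].$$

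This function satisfies (A.2).

Let $h$ have Fourier transform $\mathcal Lg(iu)/\Lambda(u)$. Then $h$ is real, $h$, $h'$ and $h''$ are bounded by one, and

$$g=E\left[1_A\,\phi_{V/(1-V)}*h\right],$$

where $\phi_0$ is the unit point mass. Completing the square shows that

$$e^{-x^2/2}\,(\phi_{v/(1-v)}*h)(x)=(\phi_v*h_v)(x),\qquad h_v(z)=\frac{e^{-z^2/(2(1-v))}}{\sqrt{1-v}}\,h\!\left(\frac z{1-v}\right).$$

Hence $e^{-x^2/2}g=E[1_A\,\phi_V*h_V]$.

Put $k_v=h_v''+h_v'$. There is an absolute constant $C_1$ such that $|k_v|\le C_1\phi_2$ for $v\le1/4$. Integration by parts gives $\int k_v=\int e^zk_v(z)dz=0$. Thus $\phi_2\pm k_v/C_1$ are probability densities, and each has exponential moment $e$.

We now add a single jump at time $T$, drawn independently of $W$ given $\mathcal G_T$. Let $\pi_0=e^{-1-k'}/2$. Outside $A$, the jump is zero. On $A$:

- with probability $\pi_0$, it is $Z-Y$, where $Z$ has density $\phi_2\pm k_V/C_1$;
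- otherwise, it is $\log[(1-\pi_0e^{1-Y})/(1-\pi_0)]$.

For either sign, the exponential of the jump has conditional mean one, so we obtain a jump extension.

In the first branch, $X_T=Z+N_T$, and $N_T$ is conditionally $N(0,V)$. The remaining branches do not depend on the sign. The two terminal distributions therefore differ by $(2\pi_0/C_1)E[1_A\,\phi_V*k_V]$. This equals $G''+G'$ with $c=2\pi_0/C_1$. ∎

**Lemma A.4** *Let $\Phi$ be holomorphic on the unit disc, with $|\Phi|\le1$ and $|\Phi(0)|\ge e^{-A}$. Fix $0<r<r'<1$, and let $z_1,\dots,z_m$ be the zeros in $|z|\le r'$. Then $m\le CA$ and*

$$|\Phi(z)|\ge e^{-CA}\prod_{j\le m}|z-z_j|\quad\text{for }|z|\le r,$$

*where $C$ depends only on $r$ and $r'$.*

**Proof.** Write $\Phi=\Phi_1\prod_j(z-z_j)/(1-\bar z_jz)$. Then $|\Phi_1|\le1$, so $e^{-A}\le(r')^m$. The function $-\log|\Phi_1|$ is nonnegative and harmonic on $|z|<r'$, and is at most $A$ at zero. Apply Harnack's inequality and the bound $|1-\bar z_jz|\le2$. ∎

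**Proof of Theorem 1.**

*Part (a).* We use the following theorem of Levinson (1936); see also Koosis (1988, Chapter VII). Let $\theta$ be nonnegative and nondecreasing, with $\int_1^\infty\theta(u)u^{-2}du=\infty$. If an integrable function is $O(e^{-\theta(|u|)})$ and its Fourier transform vanishes on an interval, then the function is zero.

Let $\Delta$ be the difference between the two distributions. Equality of put prices implies that $\Delta$ vanishes on an open interval. Construct $\theta$ from $\min(\ell_0,\ell_1)$. Lemmas 1 and A.1 give $|\mathcal L\Delta(iu)|\le4e^{-\theta(|u|)}$. They also give $\int_1^\infty\theta(u)u^{-2}du=\infty$, because $\theta(u)\le u^2/2$ makes the integral over $(0,1)$ finite.

For any smooth $\chi$ with sufficiently short support, $\Delta*\chi$ vanishes on an interval. Levinson's theorem, applied to its Fourier transform, gives $\Delta*\chi=0$. Hence $\Delta=0$.

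*Part (b).* By Lemma A.1(iii), Lemma A.3 applies, and (A.2) gives $\Lambda(u)\ge ce^{-3\theta(|u|)}$. Take $g$ from Lemma A.2, supported in $O$, with $\theta_1=3\theta+\sqrt u$. Then $\|g\|_*<\infty$. After rescaling $g$, Lemma A.3 gives two extensions whose put prices differ by $ce^{x-x^2/2}g(x)$. This difference is nonzero and is supported in $O$.

*Part (c).* The plan is to divide by the transform of $X_T^c$. The difficulty is that correlation makes this transform oscillate. We first control it by treating $\rho$ as a complex variable.

*Step 1: a lower bound for almost every correlation.* For complex $\rho$ and $s=\lambda+iu$, let

$$m_\rho(s)=E\exp\left\{s\rho M+\tfrac12(s^2-s-s^2\rho^2)U\right\}.$$

For real $\rho\in(-1,1)$ and $s$ in the strip $\Sigma=\{0\le\lambda\le1\}$, this equals $Ee^{sX^c_T}$. With $b=\operatorname{Re}(s\rho)$, the modulus of the integrand is

$$e^{bM-b^2U/2}\,\exp\left\{\tfrac12\left[(\operatorname{Im}s\rho)^2-\lambda(1-\lambda)-u^2\right]U\right\}.$$

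The first factor has mean at most one. Hence $m_\rho(s)$ is holomorphic in each variable, and bounded by one, on the open set

$$(\operatorname{Im}s\rho)^2<\lambda(1-\lambda)+u^2. \tag{A.3}$$

Fix $\rho_1<1$ and put $s_t=1/2+it$. For a small $c_1>0$ and all large $t$, the set (A.3) contains $\{|\rho|<\rho_1\}\times\{|s-s_t|<c_1t\}$.

Let $\beta=2\gamma/(2+\gamma)<1$. Restricting the expectation to $U\le t^{-4/(2+\gamma)}$ gives

$$m_0(s_t)=Ee^{-(t^2+1/4)U/2}\ge e^{-Ct^\beta}.$$

Apply Lemma A.4 in the variable $\rho$, and integrate the logarithm along the real axis. For each $\rho_2<\rho_1$, this yields

$$\int_{-\rho_2}^{\rho_2}-\log|m_\rho(s_t)|\,d\rho\le Ct^\beta.$$

Take $t_k=(1+c_1/4)^k$ and $\beta_1\in(\beta,1)$. Multiply the last bound at $t=t_k$ by $t_k^{-\beta_1}$ and sum over large $k$. The sum is finite. Hence, for almost every $\rho\in(-\rho_2,\rho_2)$,

$$-\log|m_\rho(s_{t_k})|\le C(\rho)\,t_k^{\beta_1}\quad\text{for all large }k. \tag{A.4}$$

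This also holds at $\rho=0$. Letting $\rho_1$ and $\rho_2$ increase to one along sequences covers almost every $\rho\in(-1,1)$. Fix such a $\rho$ for which $e^{X^c}$ is a martingale, and write $m=m_\rho$.

*Step 2: removal of the zeros.* By (A.3), $m$ is holomorphic near each point of $\Sigma\setminus\{0,1\}$. It is continuous on $\Sigma$, and $m(0)=m(1)=1$. It therefore has finitely many zeros in each bounded part of $\Sigma$.

For large $k$, the discs $|s-s_{t_k}|\le c_1t_k/2$ cover $\{-1\le\lambda\le2,\ u\ge u_0\}$, for some $u_0$. List, with multiplicities, the zeros $\zeta_j$ of $m$ that lie in $\Sigma$, in the concentric discs of radius $3c_1t_k/4$, or in their mirror images. By (A.4) and Lemma A.4, only $O(t^{\beta_1})$ of them have modulus at most $t$. Consequently,

$$R(s)=\prod_j(1-s/\zeta_j)$$

is entire, is real on the real axis, and satisfies $\log|R(s)|\le C(1+|s|^{\beta_1})$.

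Use the coordinate $z=(s-s_{t_k})/(c_1t_k)$ on the $k$th disc, and let $z_j$ be the zeros with $|z_j|\le3/4$. Lemma A.4 gives

$$|R/m|\le e^{Ct_k^{\beta_1}}\,\Big|R\Big/\prod_j(z-z_j)\Big|\quad\text{for }|z|\le1/2.$$

The last quotient is entire, and its modulus is at most $|R|$ on $|z|=2$. The maximum principle and conjugate symmetry now give

$$|R(s)/m(s)|\le e^{C|u|^{\beta_1}}\quad\text{for }-1\le\lambda\le2,\ |u|\ge u_0. \tag{A.5}$$

*Step 3: division.* Take $g$ from Lemma A.2, supported in a compact subinterval of $O$, with $\theta_1(u)=\sqrt u+u^{\beta_2}$ and $\beta_1<\beta_2<1$. The function $R\,\mathcal Lg$ decays rapidly on the imaginary axis, and $R$ has order below one. By the Paley–Wiener theorem, $R\,\mathcal Lg=\mathcal LG$ for a nonzero, smooth, real $G$ supported in the same subinterval.

Consider the function $s(s-1)\mathcal LG(s)/m(s)$. It is continuous on $\Sigma$ and holomorphic near $\Sigma\setminus\{0,1\}$. By (A.5) and Cauchy's estimates, it and its derivative decay faster than any power of $|u|$.

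On each of the lines $\lambda=0$ and $\lambda=1$, it is the Fourier transform of an integrable function. To see this, split it with a smooth cutoff supported near $u=0$. The part near zero is covered by Wiener's lemma, because there $m$ is a nonvanishing characteristic function. The remaining part and its derivative are square integrable.

Shifting the contour between the two lines, we obtain a real function $h$ with $\int(1+e^y)|h(y)|dy<\infty$ and

$$m(s)\,\mathcal Lh(s)=s(s-1)\,\mathcal LG(s)\quad\text{on }\Sigma.$$

Thus $\mathcal Lh(0)=\mathcal Lh(1)=0$, and the convolution of $h$ with the distribution of $X_T^c$ is $G''+G'$.

*Step 4: the compound Poisson processes.* Work in the convolution Banach algebra of signed measures with norm $\int\max(1,e^y)\,|\nu|(dy)$, whose unit is $\delta_0$. Define

$$\kappa(\nu)=\log\left(\delta_0+\epsilon\,h*e^{-\nu}\right).$$

For small $\epsilon>0$, the map $\nu\mapsto|\kappa(\nu)|$ is a contraction of the unit ball. Let $\nu$ be its fixed point, and put $\kappa=\kappa(\nu)$. Then $\|\nu\|=O(\epsilon)$, both $\nu$ and $\nu+\kappa$ are nonnegative, and

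$$e^{\nu+\kappa}-e^\nu=\epsilon h.$$

Also $\mathcal L\kappa(0)=\mathcal L\kappa(1)=0$. The compound Poisson processes with Lévy measures $\nu/T$ and $(\nu+\kappa)/T$ therefore have the same intensity. They also have the same compensating drift $-b/T$, where $b=\int(e^y-1)\nu(dy)=O(\epsilon)$.

Add each compensated process to $X^c$, independently of $(\sigma,B,W)$. By (A.1), the put prices differ by $\epsilon e^{-\nu(\mathbb R)}e^xG(x+b)$. For small $\epsilon$, this is nonzero and supported in $O$. ∎

**Lemma A.5** *Let $0<b<\infty$, and let $\mathcal S_b=\{|\operatorname{Im}z|<b\}$.*

*(i) There is a continuous function $\omega:\overline{\mathcal S_b}\to[0,1]$, harmonic on $\mathcal S_b\setminus I$, that equals one on $I$ and zero on $\partial\mathcal S_b$. At a real point at distance $d$ from $I$, it equals $\alpha_b(d)$.*

*(ii) There is $t_0>0$ such that, for each $t\in\{t_0,2t_0,\dots\}$, some holomorphic function $E_t$ on $\mathcal S_b$ has the following properties. It is real on $\mathbb R$ and bounded by one on $\mathcal S_b$. It is bounded by $e^{-t}$ on $I$, and equals $\pm e^{-t}\cosh(t(1-\omega))$ on each component of $\mathbb R\setminus I$.*

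**Proof.** By translation, take $I=[-L,L]$. On $0<\operatorname{Im}z<b$, define

$$\Psi(z)=c\int_L^z\big[\cosh(\pi\tau/b)-\cosh(\pi L/b)\big]^{-1/2}d\tau.$$

The radicand has no zeros there. Choose the root that is positive on $(L,\infty)$, and choose $c$ so that $\Psi(+\infty)=1$. The function $\Psi$ is bounded, is continuous up to the boundary, and has limits at both ends of the strip.

The integrand is purely imaginary on $(-L,L)$ and on $\operatorname{Im}z=b$. It is real on the two rays $|x|>L$. Hence $\operatorname{Re}\Psi=0$ on $I$ and $\operatorname{Re}\Psi=1$ on the upper boundary. On the rays, $\operatorname{Re}\Psi=1-\alpha_b(|x|-L)$. The imaginary part is zero on the right ray and equals a constant $P\neq0$ on the left ray.

Extend $\omega=1-\operatorname{Re}\Psi$ symmetrically to the lower half of the strip. Schwarz reflection and the maximum principle give (i).

If $tP\in\pi\mathbb Z$, then $E_t=e^{-t}\cosh(t\Psi)$ is real on the whole real axis, so it extends to $\mathcal S_b$ by reflection. The bounds in (ii) follow from $|\cosh z|\le e^{|\operatorname{Re}z|}$. ∎

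**Proof of Theorem 2.**

*Part (a).* Fix $0<b<a<w$. A union bound shows that the event $\|\varepsilon\|_n<\sigma_\varepsilon\sqrt{6\log n}$ has probability at least $1-2/n$.

For each $a'<w$, the assumption on $\ell$ bounds $Ee^{a'^2/(2V)}$ uniformly over the class. By Lemma 1, on the above event and for large $n$, the distribution of $(X_T-N_T,V)$ satisfies (3) at some grid point in $[a,w)$. The selected grid point is therefore at least $a$. So both the true and the estimated mixing measures satisfy (3) with this $a$.

For either measure and $|\operatorname{Im}z|\le b$,

$$|f_\Pi(z)|\le\int(2\pi v)^{-1/2}e^{b^2/(2v)}d\Pi\le C\log n.$$

Put $G_\Pi=e^{-x}p_\Pi$. On the real axis, $G_\Pi$ and $F_\Pi$ lie in $[0,1]$, and they satisfy $F_\Pi'=f_\Pi$ and $G_\Pi'+G_\Pi=F_\Pi$. Integrating these equations vertically extends $G_\Pi$ holomorphically to $\mathcal S_b$, with the bound $C\log n$.

Let $D=e^{-x}(\hat p-p)$, $\Delta=\hat p-p$, and $\delta=\max_I|\Delta|$. Then $|D|\le C\log n$ on $\mathcal S_b$. Fix an integer $k\ge2$. Cauchy's estimates give $|\Delta^{(k)}|\le C_k\log n$ on $I$. The Landau–Kolmogorov inequality then gives

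$$\max_I|\Delta'|\le C_k\,\delta^{1-1/k}(\log n)^{1/k}.$$

Suppose that $\delta\ge n^{-1/2}$. For large $n$, there is a subinterval of $I$ of length $n^{-1/k}$ on which $\Delta$ has constant sign and $|\Delta|\ge\delta/2$. It contains at least $cn^{1-1/k}$ strikes. The third constraint in (3) implies

$$\delta\,n^{(1-1/k)/2}\le C\sqrt{\log n}.$$

Since $k$ is arbitrary, $\delta\le n^{-1/2+o(1)}$ in all cases.

The function $\log|D|$ is subharmonic and bounded above. Comparing it with $\omega$ from Lemma A.5 gives

$$|D(z)|\le(C\delta)^{\omega(z)}(C\log n)^{1-\omega(z)}\quad\text{on }\mathS_b.$$

Apply Cauchy's estimates on an arbitrarily small fixed disc about $x$, and use the continuity of $\omega$. This bounds $D(x)$, $D'(x)$ and $D''(x)$ by $n^{-\alpha_b(d)/2+o(1)}$. The three estimation errors are $e^xD$, $D'+D$ and $D''+D'$.

Outside the good event, we still have $\hat f\le C(\log n)^2$, because every grid point is at least $1/\log n$. The other estimates and the true values are bounded. This event therefore contributes $O(n^{-1}\log^2n)$ to the risk. Letting $b$ increase to $w$ proves the pointwise bounds.

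Finally, $E\int|\hat f-f|=2\int E(f-\hat f)^+$, which tends to zero by dominated convergence.

*Part (b).* We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two distributions of the data have bounded Kullback–Leibler divergence, then the minimax absolute error is at least a constant times the difference between their targets. Here the divergence is $\sum_i\Delta p(x_i)^2/(2\sigma_\varepsilon^2)$.

Suppose first that $d=0$ or $w=\infty$. Add to $X^c$ an independent jump at $T$ with distribution $(1-n^{-1/2})\delta_0+n^{-1/2}\nu$, where $\int e^y\nu(dy)=1$. Comparing with no jump gives a bounded divergence.

Choose $\nu$ with nearly all its mass far to the left. Under $\nu$, the density, distribution function and put price at $x$ are then close to $0$, $1$ and $e^x$. Without the jump, they are strictly positive, below one, and below $e^x$, respectively. Each target thus changes by a nonzero multiple of $n^{-1/2}$, which proves the bound.

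Now let $d>0$ and $w<\infty$. Fix $w<w_1<a<b'<b$. Taking $r^2=w_1/|u|$ in (A.2) gives $\Lambda(u)\ge ce^{-a|u|}$.

Let $g_t(z)=e^{-z^2}E_t(z)$, with $E_t$ from Lemma A.5. Shifting the contour to $\operatorname{Im}z=\pm b'$ gives $|\mathcal Lg_t(iu)|\le Ce^{-b'|u|}$, uniformly in $t$. Hence $\|g_t\|_*\le C$. Lemma A.3 supplies two extensions satisfying (A.1) with

$$G(x)=c\,e^{-3x^2/2}E_t(x),$$

where $c$ does not depend on $t$.

Choose $t=\frac12\log n+O(1)$ in the admissible progression. The prices then differ by $O(n^{-1/2})$ on $I$, so the divergence is bounded.

At $x$, we have $\omega(x)=\alpha_b(d)<1$ and $\omega'(x)\neq0$. The explicit form of $E_t$ shows that $|\Delta p(x)|$, $|\Delta F(x)|$ and $|\Delta f(x)|$ are of exact order $t^je^{-t\alpha_b(d)}$, with $j=0,1,2$, respectively. Each is at least $cn^{-\alpha_b(d)/2}$. Letting $b$ decrease to $w$ completes the proof. ∎

**Proof of Proposition 1.** Since $V=\bar\rho^2U$, it suffices to study $Q(U\le\epsilon)$ for small $\epsilon$.

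*Part (i).* Here $M$ denotes the martingale in the statement. If $U\le\epsilon$, then $v$ reaches $v_0/2$ by time $4\epsilon/v_0$. As $v$ has no downward jumps, it first passes from $v_0$ to $v_0/2$ during a time interval on which it stays between these levels.

Let $M^*=\int1\{v_0/2\le v_{t-}\le v_0\}\,dM_t$. The increments of $M^*$ and $M$ on that interval agree. The drift contributes $O(\epsilon)$ and $A$ is nondecreasing, so the increment of $M^*$ is at most $-v_0/4$. Thus $|M^*|$ reaches $v_0/8$ while $[M^*]\le C\epsilon$. By Bernstein's inequality, this has probability at most $2e^{-c/\epsilon}$.

*Part (ii).* Put $\bar K(t)=\int_0^tK$. The stochastic Fubini theorem gives

$$U=\int_0^Tv^0(t)\,dt-\kappa\int_0^T\bar K(T-s)v_s\,ds+\xi\int_0^T\bar K(T-s)\sqrt{v_s}\,dB_s.$$

On $\{U\le\epsilon\}$, the last term is at most $-\frac12\int_0^Tv^0$, and its quadratic variation is at most $C\epsilon$. Bernstein's inequality applies again.

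*Part (iii).* Let $Z_t=\int_0^t(t-s)^{H-1/2}dB_s$, which is a continuous, $H$-self-similar Gaussian process. The event $U\le\epsilon$ forces $\sup_{t\le C\epsilon}|Z_t|>1$. By self-similarity and the Gaussian tail bound for suprema, this has probability at most $2\exp(-c\epsilon^{-2H})$. This gives the lower bound on $\ell$.

For the upper bound, define

$$\dot b(s)=-k\log(1/\epsilon)\,(s+\epsilon)^{-H-1/2},\qquad z_t=\int_0^t(t-s)^{H-1/2}\dot b(s)\,ds.$$

Then $z\le0$. For $t\ge\epsilon$, integration over $[t/2,t]$ gives $z_t\le-c_Hk\log(1/\epsilon)$. Choose $k=1/(2\eta c_H)$, so that $e^{2\eta z_t}\le\epsilon$ for $t\ge\epsilon$.

Choose $k_1$ with $Q(\sup_{t\le T}|Z_t|\le k_1)\ge1/2$. On the event $\sup_{t\le T}|Z_t-z_t|\le k_1$, we have $U\le C\epsilon$. By the Cameron–Martin formula and symmetry, this event has probability at least

$$\frac12\exp\left(-\frac12\int_0^T\dot b(s)^2ds\right)\ge\frac12\exp\left(-C\epsilon^{-2H}\log^2(1/\epsilon)\right).$$

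*Part (iv).* First let $A=0$. With $g=\sqrt{\kappa^2+2\xi^2\lambda}$ and $D=(g+\kappa)(e^{gT}-1)+2g$, the formula of Cox, Ingersoll, and Ross (1985) is

$$Ee^{-\lambda U}=\left(\frac{2g\,e^{(\kappa+g)T/2}}{D}\right)^{2\kappa\bar v/\xi^2}\exp\left(-\frac{2\lambda v_0(e^{gT}-1)}{D}\right).$$

It follows that $-\log Ee^{-\lambda V}\sim w\sqrt{2\lambda}$ as $\lambda\to\infty$. By de Bruijn's Tauberian theorem (Bingham, Goldie, and Teugels, 1987, Theorem 4.12.9), this is equivalent to $-\log Q(V\le\epsilon)\sim w^2/(2\epsilon)$ as $\epsilon\to0$.

Positive jumps can only increase $v$, by the comparison theorem for the square-root equation. With a fixed positive probability, independent of $B$, no jump occurs. Adding $A$ therefore changes $\ell$ by a bounded amount and leaves $w$ unchanged. ∎
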